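# Trading Disks for Basis Functions in Game Decompositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vadori and Savani reconstruct a symmetric zero-sum game by passing each entry of a sum of $K$ disks through one of $M$ increasing basis functions. We determine the exchange rate between $K$ and $M$. Consider transitive games with $n$ players and distinct payoffs, and discard a fixed fraction $\beta\in(0,1)$ of the $n/2$ disks that always suffice. Then $n^{2\beta^2/(1+\beta^2)}$ basis functions are sufficient for every game and necessary for almost every game, up to logarithmic factors. The same exponent holds for cyclic and hybrid games when $\beta<1/2$. For transitive games we also show that $M$ basis functions save $\Theta(n\sqrt{\log M/\log n})$ disks in the worst case, for all $5\le M\le n$. The upper bounds come from Diophantine approximation in a tangent space of the variety of low-rank matrices.

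## 1 INTRODUCTION

An Elo rating describes a player by one number, so it cannot express cycles such as rock-paper-scissors. Multidimensional rating systems address this by writing the antisymmetric payoff matrix, or its logit transform, as a sum of rank-two components called disks [2, 3, 4]. Each disk gives every player two scores. An exact decomposition of a typical game with $n$ players takes $\lfloor n/2\rfloor$ disks.

Vadori and Savani [14] added a second resource. They pass each entry of the sum of disks through one of $M$ odd increasing functions, called basis functions, and the choice of function may vary from entry to entry. They define the sign-order of a game as the number of basis functions needed when the number of disks is as small as the sign pattern allows. They bound it by $\binom n2$, one function per pair of players. At the other extreme, one function suffices with $\lfloor n/2\rfloor$ disks. Their model is used between these extremes, which leads us to ask: *how many basis functions does it take to replace a given number of disks?*

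Related notions of rank fix in advance which function acts on which entry. Sign-rank retains only the signs; it was studied for general matrices in [1] and for tournaments in [12]. Underlying rank allows one monotone function, and monotone rank allows one per column; see [10] for lower bounds and hardness results. Statistical versions learn one link function [7], or one per cluster of users [8]. We know of no earlier bounds on the trade-off when functions are assigned freely to entries.

**Outline of the paper.** Section 2 restates the question as one about partitioning the payoffs into increasing sequences, and answers it for transitive games. Section 3 treats games with cycles. All proofs are in the appendix.

**Our contributions.** *Exchange rate.* We prove upper and lower bounds with the same exponent $2\beta^2/(1+\beta^2)$, where $\beta$ is the fraction of disks discarded. For example, halving the number of disks of a typical transitive game costs $n^{2/5+o(1)}$ basis functions. *Few basis functions.* Five functions save order $n/\sqrt{\log n}$ disks on every transitive game with distinct payoffs, and no bounded number guarantees a larger order. *Arbitrary games.* Cycles leave the exponent unchanged as long as more than half of the disks are kept. As a consequence, a uniformly random game has sign-order at least $n^{2/5-o(1)}$.

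## 2 THE EXCHANGE RATE: FROM DISKS TO BASIS FUNCTIONS

**Notations.** We write $[m]=\{1,\dots,m\}$ and $N=\binom n2$. The all-ones vector is $\mathbf 1$. For a matrix $X$, $\|X\|_\infty$ is the largest absolute value of an entry and $\|X\|_2$ is the Frobenius norm. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change from line to line.

**Setup and definitions.** We use the terminology of [14]. A *game* is an antisymmetric matrix $P\in[-1,1]^{n\times n}$. Its set of *wins* is $E=\{(i,j):P_{ij}>0\}$, and $A\sim P$ means that $A$ and $P$ have the same signs. The game is *regular* if $|E|=N$, and *transitive* if $(i,j),(j,k)\in E$ implies $(i,k)\in E$.

We call $P$ *generic* if it is regular and the payoffs $P_e$, $e\in E$, are distinct. Its *payoff ranking* is then the bijection $\pi:E\to[N]$ that numbers these payoffs in increasing order. Repeated payoffs are discussed in Remark 1 of the appendix.

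A *disk* is a matrix $Disk(u,v)=uv^T-vu^T$. The sums of $K$ disks are exactly the antisymmetric matrices of rank at most $2K$. We count transitive and cyclic disks together. A *basis function* is an odd, strictly increasing map $\mathbb R\to\mathbb R$.

**Definition 1 (Order with $K$ disks).** For $1\le K\le n/2$, let $\tau_P(K)$ be the least $M$ for which there are a sum $A$ of $K$ disks, basis functions $\varphi_1,\dots,\varphi_M$ and indices $m(i,j)\in[M]$ with
$$P_{ij}=\varphi_{m(i,j)}(A_{ij})\qquad\forall i,j.$$
We set $\tau_P(K)=\infty$ if there is no such $M$. Conversely, let $K_P(M)=\min\{K:\tau_P(K)\le M\}$.

The *sign-rank* of $P$ is the least rank of an antisymmetric $A\sim P$. The sign-order of [14] is $\tau_P(K)$ with $2K$ equal to the sign-rank. Throughout, we put
$$\beta=1-\frac{2K}{n},\qquad \theta(\beta)=\frac{2\beta^2}{1+\beta^2}.$$

Given an antisymmetric $A\sim P$, call a set of wins a *chain* if $P_e<P_f$ implies $A_e<A_f$ for all $e,f$ in the set.

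**Proposition 1 (Basis functions are chains).** *For a generic game, $\tau_P(K)\le M$ if and only if there is an antisymmetric $A\sim P$ of rank at most $2K$ for which $E$ can be partitioned into at most $M$ chains.*

Thus only the sign pattern and the payoff ranking matter. We begin with a lower bound that holds for every sign pattern.

**Theorem 1 (Almost all games need $n^{\theta(\beta)}$ basis functions).** *Let $n\ge4$ and $1\le K\le n/2$. Fix any regular sign pattern and choose the payoff ranking uniformly at random. With probability at least $1-2^{-N}$,*
$$\tau_P(K)>c\,n^{\theta(\beta)}.$$

Our main result is that this bound is attained for every payoff ranking of a transitive game.

**Theorem 2 (The same number suffices for all transitive games).** *Let $n$ be sufficiently large and $n/\log n\le 2K\le n$. Every generic transitive game satisfies*
$$\tau_P(K)\le C\,n^{\theta(\beta)}(\log n)^{17}.$$

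We have not optimized the power of the logarithm. Some values of the exponent are listed below.

| Fraction $1-\beta$ of disks kept | $3/4$ | $2/3$ | $1/2$ | $1/3$ | $1/4$ |
|---|---|---|---|---|---|
| Exponent $\theta(\beta)$ | $2/17$ | $1/5$ | $2/5$ | $8/13$ | $18/25$ |

Since $\theta$ is continuous and strictly increasing on $[0,1]$, the two theorems can be inverted.

**Corollary 2.1.** *Fix $\mu\in(0,1)$. The maximum of $K_P(n^\mu)$ over generic transitive games is*
$$\Big(1-\sqrt{\tfrac{\mu}{2-\mu}}+o(1)\Big)\frac n2 .$$
*A uniformly random payoff ranking gives the same asymptotic value with probability tending to one.*

The following heuristic, which the proofs do not use, explains the exponent. Antisymmetric matrices of rank at most $2K$ form a variety of codimension about $\beta^2N$. If each basis function serves $N/M$ entries, then each entry can move by about $M/N$ of its range without breaking its chain. A box of that size should meet the variety with probability about $(M/N)^{\beta^2N}$. There are $M^N$ assignments of entries to functions, and each gives a box. The two quantities balance when $M^{1+\beta^2}=N^{\beta^2}$.

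To find such a box for every game, we replace the variety by its tangent space at a block-diagonal matrix with few distinct entries. The kernels of the blocks are defined over different cyclotomic fields. The indices $m(i,j)$ then become the integer unknowns of a Diophantine approximation problem, which Minkowski's theorem solves with the required exponent.

**Few basis functions.** The experiments in [14] use between one and ten basis functions. Theorem 2 does not reach that range because of its logarithmic factor. A construction based on digit expansions gives the correct order from $M=5$ onwards.

**Theorem 3 (Disks saved by $M$ basis functions).** *For sufficiently large $n$ and every integer $5\le M\le n$,*
$$c\,n\sqrt{\frac{\log M}{\log n}}\ \le\ \frac n2-\max_P K_P(M)\ \le\ C\,n\sqrt{\frac{\log M}{\log n}},$$
*where the maximum is over generic transitive games.*

## 3 DECOMPOSING AN ARBITRARY GAME

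When there are cycles, the disks must also reproduce a complicated sign pattern. Almost all sign matrices have sign-rank linear in their size [1]. Applied to an off-diagonal block, this shows that $\tau_P(K)$ is typically infinite when $\beta$ is close to one. Some restriction on $\beta$ is therefore necessary.

One could spend some disks on the signs and the rest on the payoff ranking, but this would increase the exponent. The next theorem shows that the same disks can do both jobs.

**Theorem 4 (Cycles do not change the exponent).** *Fix $\beta_0<1/2$. Uniformly over all generic games and all $K$ with $0\le\beta\le\beta_0$,*
$$\tau_P(K)\le n^{\theta(\beta)+o(1)}.$$

By Theorem 1, this exponent is optimal for each regular sign pattern separately. We also obtain a bound on the sign-order itself.

**Corollary 4.1 (Sign-order of a random game).** *Let the entries $P_{ij}$, $i<j$, be independent and uniform on $[-1,1]$. With probability tending to one, the sign-order of $P$ is at least $n^{2/5-o(1)}$.*

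## 4 CONCLUSION AND FUTURE RESEARCH

We have determined the exponent at which basis functions substitute for disks. The constructions work for arbitrary payoff rankings because the indices $m(i,j)$ store information, much as digits do. An exact fit with fewer disks is therefore not by itself evidence of structure in a game. Theorem 1 identifies the budgets $(K,M)$ at which an exact fit would be such evidence.

Three questions remain open. For games with cycles, we do not know how far beyond $\beta=1/2$ the formula persists. We have not determined the saving for $M\le4$. Finally, our constructions use several widely separated scales, and it would be useful to know the exchange rate when the basis functions and their inverses have bounded slopes.

## A PROOFS AND TECHNICAL COMMENTS

**Remark 1 (Generic games).** If a regular game has repeated payoffs, break the equalities arbitrarily and use the chains of the resulting ranking. All our upper bounds then hold with arbitrarily small reconstruction error. They hold exactly if nondecreasing basis functions are allowed. Regularity cannot be dropped, since a game whose wins form a perfect matching has sign-rank $n$.

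**Remark 2 (The role of oddness).** The restriction on $\beta$ in Theorem 4 comes only from the requirement to preserve signs. For any generic $P$, the entries $(P_{ij}+2)/3$, $i<j$, define a generic transitive game. Hence Theorem 2 holds for the off-diagonal entries of every generic game if the increasing functions need not be odd.

### A.1 Proof of Proposition 1

Basis functions preserve signs, and the wins assigned to one function form a chain. Conversely, given a chain, interpolate linearly through $(0,0)$ and its points $(A_e,P_e)$. Continue with slope one and extend to an odd function. This is a basis function. It reconstructs the entries of the chain, their transposes and the diagonal. ∎

### A.2 Proof of Theorem 1

We count sign patterns of polynomials, following the approach to sign-rank in [1]. Warren's theorem [15] states that $m\ge d$ real polynomials of degree at most two in $d$ variables take at most $(8em/d)^d$ sign patterns with no zero entry. To obtain the sharp exponent we need an economical parametrization, and we must record only a coarse version of the order of the entries.

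**Parametrization.** We use antisymmetric elimination, as in [5]. If $A\ne0$, relabel so that $A_{12}\ne0$, and let $u,v$ be the first two columns of $A$. The kernel of $A-Disk(u,v/A_{12})$ contains $\ker A$ and the first two coordinate vectors, so the rank drops by two. Iterating, every antisymmetric matrix of rank at most $2K$ is, after relabeling, of the form $\sum_{k=1}^KDisk(u^k,v^k)$, where $u^k$ and $v^k$ vanish on the first $2k-2$ coordinates. Its entries are quadratic polynomials in
$$d=2K(n-K+1)\le(1-\beta^2)N+\tfrac32n\le2N$$
variables.

**Coarse order.** Let $M\in[N]$ and suppose that $\tau_P(K)\le M$. Take $A$ and $M$ chains, some possibly empty, as in Proposition 1. Replace $A_{ij}$ by $\lambda_i\lambda_jA_{ij}$ for a generic vector $\lambda$ near $\mathbf 1$. This preserves the rank, the signs and the chains, and it makes the values $A_e$, $e\in E$, distinct.

Sort $E$ by these values. Let $S$ consist of the wins in positions $M,2M,\dots$, and put $g(e)=|\{f\in S:A_f<A_e\}|$. The level sets of $g$, which we call bins, are consecutive runs of at most $M$ wins.

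The function $g$ is determined by $S$ and the signs of the at most $N^2/M$ nonzero differences $A_e-A_f$ with $f\in S$ and $e\ne f$. Repeat polynomials until their number is $\lceil 2N^2/M\rceil$, which lies between $d$ and $3N^2/M$. There are at most $n!$ relabelings and $2^N$ sets $S$. By Warren's theorem and the inequality $(ex/d)^d\le e^x$, the number of possible functions $g$ is at most
$$n!\,2^N\Big(\frac{24eN^2}{Md}\Big)^d\le n!\,2^Ne^{24N}\Big(\frac NM\Big)^d\le C^N\Big(\frac NM\Big)^{(1-\beta^2)N}.$$

**Recovering the ranking.** A bin of size $s\le M$ can be distributed into $M$ ordered lists in $M(M+1)\cdots(M+s-1)\le(2M)^s$ ways. So, given $g$, there are at most $(2M)^N$ possibilities for the chains together with their internal orders. On each chain, the order by $A$ is also the order by $P$. The ranking $\pi$ is therefore determined by one further word in $[M]^N$, whose $r$-th letter names the chain containing $\pi^{-1}(r)$. Dividing by $N!\ge(N/e)^N$ gives
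$$\Pr[\tau_P(K)\le M]\le\big(C\,M^{1+\beta^2}N^{-\beta^2}\big)^N.$$
If $M\le cn^{\theta(\beta)}$ with $c\le1$, then $M^{1+\beta^2}\le cn^{2\beta^2}\le4cN^{\beta^2}$. For small enough $c$, the probability is at most $2^{-N}$. Take $M=\lfloor cn^{\theta(\beta)}\rfloor$; if this is zero there is nothing to prove. ∎

### A.3 Two lemmas

The first lemma is the standard description of the tangent space to matrices of fixed rank, with two correction terms added.

**Lemma 1 (Lifting).** *Let $B,X,Y,Z$ be antisymmetric, and suppose that $w^TXw'=0$ for all $w,w'\in\ker B$. There are antisymmetric matrices*
$$A(t)=B+t(X+Y)+t^{3/2}Z+O(t^2),\qquad t\downarrow0,$$
*of rank at most $\operatorname{rank}B+\operatorname{rank}Y+\operatorname{rank}Z$.*

**Proof.** Let $B^+$ be the pseudoinverse of $B$, so that $\Pi=B^+B$ is the orthogonal projection onto $(\ker B)^\perp$. The hypothesis says that $X=\Pi X+X\Pi-\Pi X\Pi$. Put $G=(X-\frac12\Pi X)B^+$. Then $GB=X\Pi-\frac12\Pi X\Pi$, so $GB+BG^T=GB-(GB)^T=X$. Take
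$$A(t)=(\mathrm{Id}+tG)\,B\,(\mathrm{Id}+tG)^T+tY+t^{3/2}Z.\qquad∎$$

For an odd prime $p$ let $\zeta_p=\exp(2\pi \mathrm i/p)$. Given an integer $0\le h_p\le(p-1)/2$, set
$$\Sigma_p=\{a\in\mathbb Z:h_p<a<p-h_p\},\qquad s_p=|\Sigma_p|=p-1-2h_p.$$
Let $W_p\subset\mathbb R^{p-1}$ consist of the real vectors in the complex span of the vectors $(\zeta_p^{ax})_{x\in[p-1]}$, $a\in\Sigma_p$. The matrix $(\zeta_p^{ax})_{a,x\in[p-1]}$ has Gram matrix $p\,\mathrm{Id}-\mathbf 1\mathbf 1^T$, so all its singular values are at least one. Since $\Sigma_p=-\Sigma_p$ modulo $p$, the space $W_p$ has dimension $s_p$.

The next lemma adapts a classical argument on ideal lattices. The use of algebraic numbers to obtain optimal approximation exponents for linear forms goes back to Perron [11].

**Lemma 2 (Approximation modulo one).** *Let $p\ne q$ be odd primes, $D=(p-1)(q-1)$ and $\gamma=s_ps_q/D$. Let $\varepsilon,H>0$ satisfy $\varepsilon^\gamma H^{1-\gamma}\ge D^3$. For every real $(p-1)\times(q-1)$ matrix $T$ there is a real matrix $X$ such that:*

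1. *$w^TXw'=0$ for all $w\in W_p$ and $w'\in W_q$;*
2. *$\|X\|_\infty\le H$;*
3. *every entry of $X-T$ is within $\varepsilon$ of an integer.*

**Proof.** For $a\in[p-1]$ and $b\in[q-1]$ put $\widehat X(a,b)=\sum_{x,y}X_{xy}\zeta_p^{ax}\zeta_q^{by}$. This transform is a bijection from real matrices to arrays satisfying $\widehat X(-a,-b)=\overline{\widehat X(a,b)}$. The bound on singular values gives
$$\|X\|_\infty\le\|X\|_2\le\|\widehat X\|_2\le D\|\widehat X\|_\infty.\tag{1}$$
Condition 1 says that $\widehat X$ vanishes on $\Sigma=\Sigma_p\times\Sigma_q$, a symmetric set of size $\gamma D$.

The convex body $\{X:\|\widehat X\|_\infty\le1\}$ contains $[-1/D,1/D]^D$. Apply to it the real linear map that multiplies $\widehat X$ by $\varepsilon/D^2$ on $\Sigma$ and by $H/D^2$ elsewhere. This map has determinant $(\varepsilon^\gamma H^{1-\gamma}/D^2)^D\ge D^D$. The image is therefore a compact symmetric convex body of volume at least $2^D$. By Minkowski's theorem [6], any such body contains a nonzero integer point. We obtain a nonzero integer matrix $\Xi$ with
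$$|\widehat\Xi|\le\varepsilon/D^2\ \text{ on }\Sigma,\qquad|\widehat\Xi|\le H/D^2\ \text{ elsewhere}.\tag{2}$$

Since $p\ne q$, the $D$ numbers $\zeta_p^x\zeta_q^y$ form a $\mathbb Z$-basis of $\mathbb Z[\zeta_p,\zeta_q]$. Thus $X\mapsto\widehat X(1,1)$ identifies the integer matrices with this ring, and the values $\widehat X(a,b)$ are the Galois conjugates of $\widehat X(1,1)$. Multiplying $\widehat\Xi(1,1)\neq0$ by the $D$ basis elements gives linearly independent integer matrices $\Xi_1,\dots,\Xi_D$. They all satisfy (2), because the multipliers are roots of unity.

Write $T=\sum_r t_r\Xi_r$ with real $t_r$, and put $T'=\sum_r(t_r-\lfloor t_r\rfloor)\Xi_r$. Then $T-T'$ is an integer matrix. Moreover $|\widehat{T'}|\le\varepsilon/D$ on $\Sigma$ and $|\widehat{T'}|\le H/D$ elsewhere. Define $X$ by $\widehat X=0$ on $\Sigma$ and $\widehat X=\widehat{T'}$ elsewhere. By (1), $\|X\|_\infty\le H$ and $\|X-T'\|_\infty\le\varepsilon$. ∎

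### A.4 The common construction

Theorems 2 and 4 follow from one construction. Let $L=L(n)$ be an integer with $L\to\infty$ and $L\le\lceil\log^2n\rceil$. Put $\eta=L^{-1/2}$ and assume that $\beta+\eta\le1$. Let $p_1,\dots,p_J$ be the primes in $(L,2L]$. The prime number theorem gives $J=(1+o(1))L/\log L$, so $1/J=o(\eta)$. For each of these primes $p$, choose $h_p$ so that $s_p$ is the largest even integer not exceeding $(\beta+\eta)(p-1)$.

A *layout* of a generic game consists of:

- a partition of the players into $V_0,V_1,\dots,V_J$, with $|V_j|\le\lceil n/J\rceil$ for $j\ge1$;
- a partition of each $V_j$, $j\ge1$, into *blocks* of $p_j-1$ players, such that the game is transitive on each block;
- a diagonal matrix $\Delta_I$ with diagonal entries $\pm1$ for each block $I$.

We index each block from its strongest player to its weakest. For a block $I\subset V_j$ put $W_I=(\Delta_IW_{p_j})\cap\mathbf 1^\perp$. A pair of players is *crossing* if they lie in two different sets among $V_1,\dots,V_J$. An antisymmetric matrix $X$ is *tangent* if it is supported on crossing pairs and its submatrices satisfy $w^TX_{I,I'}w'=0$ for all blocks $I,I'$ and all $w\in W_I$, $w'\in W_{I'}$.

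**Proposition 2.** *Suppose we have a layout that uses $\nu$ distinct matrices $\Delta_I$, a tangent matrix $X^0$, an antisymmetric matrix $Y$ supported on crossing pairs, and a number $1\le R\le n$ such that*
$$1\le(X^0+Y)_e\le R\ \text{ for every crossing win }e,\qquad|V_0|+\operatorname{rank}Y\le n/L.$$
*Then, for sufficiently large $n$,*
$$\tau_P(K)\le C\big(RL^8n^{\theta(\beta)+2\eta}\log n+\nu L^2\big).$$

**Proof.** *Step 1: the base point.* Let $I$ be a block of size $k=p-1$, and let $\Phi=(k,k-1,\dots,1)^T$. The space $W_I^\perp$ contains $\mathbf 1$ and has dimension at most $k-s_p+1$. Since $k$ is even, we can enlarge it to a space $U\subset\mathbb R^k$ that contains $\Phi$ and has even dimension at most $k-s_p+3$. Take an antisymmetric matrix $B'$ with range $U$, and put
$$B_I=Disk(\Phi,\mathbf 1)+\lambda B'.$$
The determinant of $B_I$ restricted to $U$ is a nonzero polynomial in $\lambda$. So for small $\lambda>0$, the matrix $B_I$ has range $U$ and is positive above the diagonal. Hence $\ker B_I\subset W_I$ and $B_I\sim P_{I,I}$.

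Use the same $B_I$ for blocks with the same $\Delta_I$. Let $B$ be the block-diagonal matrix formed by the $B_I$, with zeros on $V_0$. It has at most $4\nu L^2+1$ distinct entries, and $B_e\ge0$ for every win $e$. Since $s_p>(\beta+\eta)k-2$ and $k\ge L$,
$$\operatorname{rank}B\le(1-\beta-\eta+5/L)\,n.$$

*Step 2: the pairs that are not crossing.* Write each $P_{V_j,V_j}$, $j\ge1$, as a sum of the same number $\lfloor\lceil n/J\rceil/2\rfloor$ of disks. Concatenate their vectors over $j$, with zeros on $V_0$. This gives an antisymmetric matrix of rank at most $\lceil n/J\rceil$ that agrees with $P$ within each $V_j$, $j\ge1$. Overwrite the rows and columns of $V_0$ by those of $P$, which raises the rank by at most $2|V_0|$. The resulting matrix $Z$ agrees with $P$ on all pairs that are not crossing. For large $n$,
$$\operatorname{rank}B+\operatorname{rank}Y+\operatorname{rank}Z\le(1-\beta-\eta+7/L)\,n+\lceil n/J\rceil\le(1-\beta)n=2K.\tag{3}$$

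*Step 3: encoding the ranking modulo one.* Put
$$\bar\gamma=(\beta+\eta)^2,\qquad H=\big\lceil(2L)^6N^{\bar\gamma/(1+\bar\gamma)}\big\rceil,\qquad\varepsilon=H^2/N.$$
For any two of our primes, the parameters of Lemma 2 satisfy $\gamma\le\bar\gamma$ and $D\le(2L)^2$. Therefore
$$\varepsilon^\gamma H^{1-\gamma}=\big(H/N^{\gamma/(1+\gamma)}\big)^{1+\gamma}\ge(2L)^6\ge D^3.$$
Let $T$ be the antisymmetric matrix with $T_e=H\pi(e)/N-3H(X^0+Y)_e$ for $e\in E$. Call $(I,I')$ a *block pair* if $I\subset V_j$ and $I'\subset V_{j'}$ with $1\le j<j'$. For each block pair, apply Lemma 2 to $\Delta_IT_{I,I'}\Delta_{I'}$ and then undo the sign changes. This gives a tangent matrix $X^1$ with $\|X^1\|_\infty\le H$, such that $X^1-T$ is within $\varepsilon$ of an integer on each crossing pair.

Next choose independent uniform integers $\lambda_{I,I'}\in[H]$, one for each block pair. Let $X^2$ be the antisymmetric matrix supported on crossing pairs with $X^2_{I,I'}=\lambda_{I,I'}\mathbf 1\mathbf 1^T$. It is tangent because $W_I\perp\mathbf 1$. Define
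$$F=3H(X^0+Y)+X^1+X^2.$$
Every crossing win satisfies $H\le F_e\le5RH$ and
$$F_e=m_e+\frac{H\pi(e)}N+\rho_e,\qquad m_e\in\mathbb Z,\quad|\rho_e|\le\min(\varepsilon,\tfrac12).\tag{4}$$
Here $0\le m_e\le5RH+1$. We choose $\rho_e$ before drawing $X^2$, so $m_e$ is a fixed integer plus or minus the variable $\lambda_{I,I'}$ of its block pair. In particular, it takes any given value with probability at most $1/H$.

*Step 4: forming chains.* For integers $m$ and $r$, the *cell* $(m,r)$ is the set of crossing wins with $m_e=m$ and $\lceil\pi(e)/(2H)\rceil=r$. At most $2H$ wins satisfy the second condition. So the number of block pairs that contribute to a given cell is a sum of independent indicators with total mean at most $2$. It is at least $u$ with probability at most $2^u/u!$. For $u=\lceil\log n\rceil$ this probability is $n^{-\omega(1)}$, and only polynomially many cells can be nonempty. We may therefore fix the $\lambda_{I,I'}$ so that every cell has at most $4L^2u$ elements.

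Number the elements of each cell. Colour a win in cell $(m,r)$ by the triple consisting of $m$, the parity of $r$, and its number within the cell. Suppose that $e$ and $f$ have the same colour and $\pi(e)<\pi(f)$. Their values of $r$ differ by at least two, so $\pi(f)-\pi(e)>2H$. By (4),
$$F_f-F_e>2H^2/N-2\varepsilon=0.\tag{5}$$
There are $O(RHL^2\log n)$ colours. Since $\theta'\le2$ on $[0,1]$, we have $H=O(L^6n^{\theta(\beta+\eta)})=O(L^6n^{\theta(\beta)+2\eta})$.

*Step 5: lifting.* The kernel of $B$ is contained in $\mathbb R^{V_0}\oplus\bigoplus_IW_I$, so every tangent matrix satisfies the hypothesis of Lemma 1. Apply that lemma to $B$, $3HX^0+X^1+X^2$, $3HY$ and $Z$. By (3), $A(t)$ has rank at most $2K$. For a win $e$,
$$A(t)_e=\begin{cases}tF_e+O(t^{3/2})&\text{if $e$ is crossing},\\ B_e+t^{3/2}P_e+O(t^2)&\text{otherwise}.\end{cases}$$
For small $t>0$ all these values are positive, so $A(t)\sim P$. By (5), each colour class is a chain. Among the remaining wins, those with a given value of $B_e$ also form a chain. Proposition 1 completes the proof. ∎

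### A.5 Proof of Theorem 2

Take $L=\lceil\log^2n\rceil$. Then $\eta\le1/\log n\le1-\beta$ and $n^{2\eta}\le e^2$. Label the players so that $P_{ij}>0$ for $i<j$, and split them into $J$ intervals of length at most $\lceil n/J\rceil$. Divide the $j$-th interval into blocks of size $p_j-1$, which form $V_j$, and put the remainder in $V_0$. Then $|V_0|\le2LJ\le n/L$ for large $n$.

Take every $\Delta_I$ to be the identity, so that $\nu\le J$. Put $Y=0$, and let $X^0$ equal $\operatorname{sign}(P)$ on crossing pairs and zero elsewhere. Each submatrix $X^0_{I,I'}$ is a multiple of $\mathbf 1\mathbf 1^T$, so $X^0$ is tangent. Proposition 2 with $R=1$ gives the result. ∎

### A.6 Proof of Theorem 3

**Upper bound on the saving.** By a union bound, some generic transitive game satisfies the inequality of Theorem 1 for all $K$ at once. At $K=K_P(M)$ this gives $M>cn^{\theta(\beta)}\ge cn^{\beta^2}$. Hence $n/2-K=\beta n/2\le Cn\sqrt{\log M/\log n}$.

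**Lower bound on the saving.** Let $P$ be generic and transitive, labeled so that $P_{ij}>0$ for $i<j$. Put $b=M-3\ge2$. Let $\ell$ be the least positive integer with $Q:=b^{\ell^2}\ge28N$, and put $k=4\ell+1$. Then $k=O(\sqrt{\log n/\log M})$. Consider
$$(w_1,\dots,w_{2\ell+1})=(1,b,\dots,b^{\ell-1},\ b^\ell,b^{2\ell},\dots,b^{\ell^2},\ -b^{\ell^2}).$$

Take a path with $k$ vertices $v_1,z_1,v_2,\dots,z_{2\ell},v_{2\ell+1}$. Define an antisymmetric matrix $B_0$ supported on its edges by
$$B_0(z_i,v_i)=w_{i+1}/w_i,\qquad B_0(z_i,v_{i+1})=-1.$$
Let $w\in\mathbb R^k$ equal $w_i$ at $v_i$ and zero at each $z_i$. The rows $v_1,v_2,\dots$ successively force a kernel vector to vanish at $z_1,z_2,\dots$. The rows $z_i$ then show that $\ker B_0=\mathbb Rw$. The positive entries of $B_0$ lie in $\{1,b,b^\ell\}$. They orient a path, which has no directed cycle, so we can order the vertices to put all of them above the diagonal.

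Divide the players into $\lfloor n/k\rfloor$ consecutive blocks of size $k$ and a remainder $V_0$. Let $B$ have a copy of $B_0$ on each block and zeros elsewhere. Let $T$ be the antisymmetric matrix with $T_e=3\pi(e)/Q^2$ for $e\in E$. Since $\sum_x|w_x|\le3Q$, any two blocks satisfy $|w^TT_{I,I'}w|\le27N<Q$.

The products $w_xw_y$ include $1,b,\dots,b^{\ell^2-1}$, as well as $-Q$ and $Q^2$. By expansion in base $b$, every integer in $[-Q,Q)$ equals $w^T\Gamma w$ for some $k\times k$ matrix $\Gamma$ with entries in $\{0,\dots,b-1\}$. For each block $I$ and later block $I'$, choose such a $\Gamma$ with
$$\rho:=w^T(T_{I,I'}+\Gamma)w\in[0,1).$$
Obtain $F_{I,I'}$ from $T_{I,I'}+\Gamma$ by subtracting $\rho/Q^2$ at one position where $w_xw_y=Q^2$. Then $w^TF_{I,I'}w=0$. Extend $F$ antisymmetrically, and set $F=T$ within blocks and on the rows and columns of $V_0$. Antisymmetry gives $w^TF_{I,I}w=0$. Every win satisfies
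$$F_e=m_e+\frac{3\pi(e)-\rho_e}{Q^2},\qquad m_e\in\{0,\dots,b-1\},\quad0\le\rho_e<1,$$
with $m_e=0$ within blocks. Thus $F_e>0$, and $F_e$ increases strictly with $\pi(e)$ when $m_e$ is fixed.

Let $X$ be $F$ with the rows and columns of $V_0$ set to zero, and put $Y=F-X$ and $Z=0$. Lemma 1 gives $A(t)=B+tF+O(t^2)$, of rank at most $n-\lfloor n/k\rfloor+2k$. For small $t>0$ we have $A(t)\sim P$. The wins with $B_e=0$ split into $b$ chains according to $m_e$. The others split into three chains according to $B_e$. This uses $b+3=M$ chains, so $n/2-K_P(M)\ge n/(4k)$ for large $n$. ∎

### A.7 Proof of Theorem 4

We use the idea of Alon, Frankl and Rödl [1] of switching signs at random and then fitting the sign changes by a polynomial. We apply it in short blocks to control the sizes of the entries, and we repair the few failures with a matrix of rank $o(n)$.

Take $L=\lceil\sqrt{\log n}\rceil$. Every tournament on $2^{k-1}$ vertices contains a transitive subtournament on $k$ vertices [13]. Split the players into $J$ sets of size at most $\lceil n/J\rceil$. From the $j$-th set, remove transitive blocks of size $p_j-1$ for as long as possible. These blocks form $V_j$. The players left over form $V_0$, and $|V_0|\le J4^L=o(n/L)$. Choose the diagonal entries of all the $\Delta_I$ independently and uniformly from $\{\pm1\}$.

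**Good columns.** Let $I\subset V_j$ be a block and $v\in V_{j'}$ a player, with $j<j'$, and write $p=p_j$. Call $(I,v)$ *good* if the vector $\sigma=\Delta_I\operatorname{sign}(P_{I,v})$ has at most $2h_p-2$ sign changes, and *bad* otherwise.

For a good pair, form a multiset $\mathcal Z$ containing $x+\frac12$ whenever $\sigma_x\ne\sigma_{x+1}$. Add $0$ once or twice, so that $|\mathcal Z|$ is even and at most $2h_p$. The function
$$g(x)=\pm\prod_{z\in\mathcal Z}\sin\frac{\pi(x-z)}p$$
is a trigonometric polynomial of period $p$ and degree at most $h_p$, and $g(0)=0$. Hence $\sum_{x=1}^{p-1}g(x)\zeta_p^{ax}=0$ for $a\in\Sigma_p$, so the vector $g=(g(x))_{x\in[p-1]}$ is orthogonal to $W_p$. With the appropriate overall sign, $\operatorname{sign}(g)=\sigma$. At each $x\in[p-1]$, every factor has absolute value at least $\sin(\pi/(2p))\ge1/p$. Thus $p^{-p}\le|g(x)|\le1$.

Set $X^0_{I,v}=2p^p\Delta_Ig$ for good pairs and $X^0_{I,v}=0$ for bad pairs. Extend $X^0$ antisymmetrically, with zeros outside crossing pairs. Each column $X^0_{I,v}$ just defined is orthogonal to $W_I$, so $X^0$ is tangent. On good pairs its entries have the signs of $P$ and absolute values in $[2,2p^p]$.

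**Bad columns are rare.** The number of sign changes of $\sigma$ is binomial with parameters $p-2$ and $1/2$, whereas $2h_p\ge(1-\beta_0-\eta)(p-1)$. By Hoeffding's inequality, for large $n$ a pair is bad with probability at most $\delta:=e^{-c_0L}$, where $c_0>0$ depends only on $\beta_0$.

For a fixed player $v$, these events are independent across blocks, and the expected number of bad blocks is at most $\delta n/2$. Hoeffding's inequality shows that there are more than $\delta n$ bad blocks with probability at most $\exp(-\delta^2n/2)=o(1/n)$. Fix the $\Delta_I$ so that every player has at most $\delta n$ bad blocks.

**Repair.** For $1\le j<j'$, let $S$ be the $V_j\times V_{j'}$ matrix that equals $\operatorname{sign}(P)$ on bad pairs and zero elsewhere. Its columns have Euclidean norm at most $\sqrt{2L\delta n}$.

We use the Johnson–Lindenstrauss lemma [9] in its inner product form. For $0<\kappa<1$, any $m$ vectors of norm at most one can be mapped into dimension $O(\kappa^{-2}\log m)$ so that each inner product changes by at most $\kappa$. Apply this to the coordinate vectors and to the columns of $S/\sqrt{2L\delta n}$, with $\kappa=1/(2\sqrt{2L\delta n})$. We obtain a matrix $S'$ of rank $O(L\delta n\log n)$ with $\|S'-S\|_\infty\le\frac12$.

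Set $Y_{V_j,V_{j'}}=2S'$ for each $j<j'$. Extend $Y$ antisymmetrically, with zeros outside crossing pairs. Then
$$\operatorname{rank}Y=O(J^2L\delta n\log n)=o(n/L).$$
On good pairs, the entries of $Y$ have absolute value at most one. On bad pairs, they have the signs of $P$ and absolute values in $[1,3]$. So the hypotheses of Proposition 2 hold with $R=3(2L)^{2L}$ and $\nu\le J4^L$. Both are $n^{o(1)}$, and $\eta\to0$. This proves the theorem. ∎

### A.8 Proof of Corollary 4.1

Fix $\beta_0\in(0,1/2)$ and let $K=\lceil(1-\beta_0)n/2\rceil$. The game is almost surely generic. By Theorem 4, its sign-rank is at most $2K$ for large $n$. Since $\tau_P$ is nonincreasing, its sign-order is at least $\tau_P(K)$. Conditionally on the signs, the payoff ranking is uniform, so Theorem 1 gives $\tau_P(K)\ge n^{\theta(\beta_0)-o(1)}$ with probability tending to one. Finally, $\theta(\beta_0)\to2/5$ as $\beta_0\uparrow1/2$. ∎
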